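# THE TOPOLOGICAL COST OF DIFFERENTIABLE RESAMPLING ON A MANIFOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Differentiable resampling can push particles off a manifold, and jittering with a small bandwidth $r$ has been proposed to limit this effect. We show that the protection has an unavoidable cost when the weighted particles wind around a hole of the manifold as an $m$-dimensional parameter, $m\ge2$, moves around the boundary of a ball. Under every reparametrization of Gaussian jitter, the $m$th moment of the gradient, integrated over the ball, is at least of order $r^{-2}$, and higher moments are exponentially large. For particles on a circle, with bounded observation noise and a planar location parameter, the optimal integrated second moment is asymptotic to $\pi/(12r^2)$, although it can be kept bounded on each of two charts. In this example the conditional quantile reparametrization is exponentially worse than the optimum, whereas Student jitter reduces the optimum to order $\log(1/r)$. In a corresponding two-step state space model, with $n$ independently resampled particles and $r\asymp n^{-1/2}$, no reparametrization of Gaussian jitter makes the integrated variance of the likelihood gradient vanish. Student jitter achieves $O(n^{-1}\log n)$.

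*Key words and phrases:* Ginzburg–Landau energy; Homotopy; Jittering; Reparametrization trick; Sequential Monte Carlo.

## 1. Introduction

Gradient-based inference in a state space model calls for the derivative of a particle estimate of the likelihood. The reparametrization trick supplies one when every random draw is a differentiable function of the parameter $\theta$ and of a seed whose law is free of $\theta$. Multinomial resampling has no such representation. Li et al. (2024) therefore resample from the jittered mixture

$$\sum_{i=1}^n W_i(\theta)\,\kappa_r\{x-X_i(\theta)\},\tag{1.1}$$

where $\kappa_r$ is a kernel with bandwidth $r$, and differentiate its successive conditional quantiles. They call this reparametrized resampling via jittering (RRJ) and recommend the Gaussian kernel. Under boundedness and Lipschitz conditions, they prove that $r=O(n^{-1/2})$ preserves the usual error rate of the log-likelihood estimate.

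One of their arguments for jittering is geometric. Their Figure 1 shows particles on a curve being moved off it by a resampler that takes convex combinations. A jittered particle usually stays close to an existing one, so they expect jittering to reduce the problem without removing it. This suggests the question studied here: *how rare can off-manifold particles be made, and what does their rarity cost the gradient?*

The answer depends on topology. Suppose that the particles lie on a circle, that $\theta$ ranges over a disc, and that the posterior travels once around the circle as $\theta$ travels around the boundary of the disc. For a fixed seed, a continuous resampler maps the disc into the plane. If it follows the posterior along the boundary, it must hit the center of the circle at some interior $\theta$. To make such an output improbable, the resampler must squeeze the excursion into a tiny set of parameters, and its gradient there is large.

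We quantify this effect for every compact connected manifold and every reparametrization, under a winding condition of this kind. The lower bound is an integral over the neighborhoods of the manifold, up to the radius at which the hole closes (Theorem 1). Forbidding the excursions is more expensive still (Theorem 2). For a circle with bounded observation noise, we construct an exact sampler of (1.1) that attains the lower bound, including its constant (Theorem 4). Table 1 summarizes that example.

| Resampler | $\int\mathbb E\lvert\nabla_\theta\tilde X\rvert^2d\theta$ as $r\to0$ |
|---|---|
| Compactly supported kernel, any reparametrization | infinite |
| Gaussian jitter along the circle, any reparametrization | at least $\exp(c/r^2)$ |
| Gaussian jitter in the plane, RRJ | at least $\exp\{(1-o(1))/(2r^2)\}$ |
| Gaussian jitter in the plane, best reparametrization | $(1+o(1))\,\pi/(12r^2)$ |
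| Student jitter in the plane, best reparametrization | of order $\log(1/r)$ |

Table 1: Integrated second moment of the gradient of one resampled particle $\tilde X$ in the example of Section 5.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the general bounds, Section 5 treats the circle and the likelihood gradient, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Materials below.

## 2. Related work

Differentiable resamplers have been built from interpolated distribution functions (Malik and Pitt, 2011), optimal transport (Corenflos et al., 2021), conditional quantiles of mixtures (Graves, 2016; Li et al., 2024) and diffusions (Andersson and Zhao, 2025). Rolfe (2016) and Younis and Sudderth (2023) show that quantile gradients become unstable when mass must pass between separated modes. That instability is local in $\theta$ and is visible in the transport equation of Jankowiak and Obermeyer (2018). In our example the posterior is unimodal and the local transport cost is bounded, so no local argument can give our lower bounds.

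Representations of Markov kernels by random continuous or smooth maps are studied by Quas (1991) and Jost et al. (2015). Closest to our question, Lavenant (2019) shows that a family of measures indexed by two parameters can have a smaller Wasserstein Dirichlet energy than any random map representing it. Topological obstructions to continuity are also known for autoencoders (de Haan and Falorsi, 2018) and for canonicalization (Dym et al., 2024). We know of no earlier result that determines the cost of such an obstruction for resampling.

Our lower bound uses the ball growth method of Sandier (1998) and Jerrard (1999), and the singular energy of Monteil et al. (2021). When $m=2$ and only the mean squared distance to the manifold is constrained, it is essentially the logarithmic bound of Ginzburg–Landau theory (Bethuel et al., 1994). A jitter kernel constrains every distance at a different rate, so we run the method through the whole family of neighborhoods, as in persistent homology (Edelsbrunner et al., 2002). The matching construction must also reproduce the law (1.1) exactly at every $\theta$.

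## 3. Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or Lebesgue measure. The variance $\mathbb V$ of a vector is the trace of its covariance matrix. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $r$.

The parameter space is $\Theta=\{\theta\in\mathbb R^m:|\theta|<R\}$ with $m\ge2$. Its *collar* is $\Theta_0=\{R_0<|\theta|<R\}$ for a fixed $R_0\in(0,R)$.

Let $M\subset\mathbb R^d$ be a compact connected smooth manifold without boundary, and put $M_t=\{x:\operatorname{dist}(x,M)<t\}$. Let $\tau>0$ be the reach of $M$. The nearest point projection $\Pi:M_\tau\to M$ is then well defined and locally Lipschitz.

### 3.2 Reparametrized resampling

We condition on the randomness used before the resampling step, so the particles and weights are given functions of $\theta$. A *resampler* is a measurable map $\Phi(\theta,U)\in\mathbb R^d$, where the law of $U$ is free of $\theta$, such that $\Phi(\cdot,U)$ belongs to the Sobolev space $W^{1,1}(\Theta)$ almost surely. It describes one resampled particle. This definition permits isolated discontinuities. It excludes jumps across hypersurfaces, which a pathwise gradient would miss.

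A *reparametrization* of (1.1) is a resampler that has this law at every $\theta$. We measure the gradient by

$$\mathcal E_p(\Phi)=\int_\Theta\mathbb E|\nabla_\theta\Phi(\theta,U)|^p\,d\theta .$$

### 3.3 Particles that wind around a manifold

Fix $a\in(0,\tau)$ and a Lipschitz map $\gamma:\mathbb S^{m-1}\to M$ that is not homotopic to a constant in $M$. Write $\gamma(\theta)=\gamma(\theta/|\theta|)$. Such a map exists with $m=2$ whenever $M$ is not simply connected, as for circles, tori and $SO(3)$. Define

$$A_\theta=\begin{cases}\{x\in M:|x-\gamma(\theta)|\le a\},&\theta\in\Theta_0,\\ M,&\text{otherwise}.\end{cases}$$

We say that the particles *wind along* $\gamma$ if, for each $\theta$, every particle of positive weight lies in $A_\theta$. The *escape function* of a resampler is

$$q(t)=\int_\Theta\mathbb P\{\operatorname{dist}(\Phi(\theta,U),A_\theta)>t\}\,d\theta .$$

If the particles wind along $\gamma$, every reparametrization of (1.1) satisfies

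$$q(t)\le|\Theta|\int_{|x|>t}\kappa_r(x)\,dx.\tag{3.2}$$

Two quantities describe the hole. The first is the radius at which it closes,

$$b=\inf\{t:\gamma\text{ is homotopic to a constant in }M_t\}\in[\tau,\infty).$$

For the second, consider continuous maps into $M_t$ from a closed $m$-ball with finitely many disjoint spherical holes. We require the restriction to the outer sphere to be homotopic to $\gamma$ in $M_t$. We also require the restrictions $\gamma_j$ to the inner spheres, each rescaled to $\mathbb S^{m-1}$, to be Lipschitz. Let

$$S(t)=\inf\sum_j\int_{\mathbb S^{m-1}}|\nabla\gamma_j|^m,$$

with the infimum over all such maps.

The function $S$ is bounded and nonincreasing, and $S(t)\ge c(b-t)^m$ for $t<b$. Indeed, by Morrey's inequality a smaller energy would force every $\gamma_j$ to have diameter at most $(b-t)/2$. All the holes could then be filled within $M_{(b+t)/2}$, contrary to the definition of $b$.

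## 4. The Cost of Staying Near the Manifold

### 4.1 Resamplers that rarely leave

Our main bound uses only the escape function, so it is not restricted to jittering.

**Theorem 1.** *Fix $\Theta,\Theta_0,M,\gamma$ and $a$ as in Section 3. Let $\Lambda:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Consider a sequence of resamplers and of numbers $N\to\infty$ such that*

$$\limsup N^{-1}\log q(t)\le-\Lambda(t),\qquad 0<t<b.\tag{4.3}$$

*Then*

$$\liminf\frac{\mathcal E_m}{N}\ge\frac1m\Big\{S(0+)\Lambda(0+)+\int_{(0,b)}S(t)\,d\Lambda(t)\Big\},\tag{4.4}$$

*and, for every $p>m$,*

$$\liminf\frac{\log\mathcal E_p}{N}\ge\Big(\frac pm-1\Big)\Lambda(b).\tag{4.5}$$

For the Gaussian kernel $\mathcal N(0,r^2I)$, inequality (3.2) gives (4.3) with $N=r^{-2}$ and $\Lambda(t)=t^2/2$. Thus, for any number of particles winding along $\gamma$ and any reparametrization,

$$\liminf_{r\to0}r^2\mathcal E_m\ge\frac1m\int_0^bS(t)\,t\,dt>0,\qquad \liminf_{r\to0}r^2\log\mathcal E_p\ge\Big(\frac pm-1\Big)\frac{b^2}2 .\tag{4.6}$$

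If we only know that the mean squared distance to $A_\theta$ is $O(r^2)$, the theorem applies with $N=\log(1/r)$ and $\Lambda\equiv2$.

Weights that are exactly zero are not essential. Suppose that the particles outside $A_\theta$ have total weight at most $\exp(-c/s^2)$, where $s\to0$ is an observation noise level. Gaussian jitter then satisfies (4.3) with $N=\max(r,s)^{-2}$ and $\Lambda(t)=\min(t^2/2,c)$.

### 4.2 Resamplers that never leave

One might avoid off-manifold particles by jittering along $M$ or by truncating the kernel. The lower bound then becomes a power of the inverse escape probability, in place of its logarithm.

**Theorem 2.** *In the setting of Section 3, suppose that for some $t_0<\tau$ and every $\theta$, $\operatorname{dist}(\Phi(\theta,U),M)\le t_0$ almost surely. Then*

$$1+\mathcal E_m\ge c\,\big[q\{(\tau-a)/2\}\big]^{-1/(m-1)}.$$

In particular, if the particles wind along $\gamma$ and the kernel is supported in the ball of radius $(\tau-a)/2$, every reparametrization has $\mathcal E_m=\infty$.

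### 4.3 Sharpness of the orders

The orders in Theorem 1 cannot be improved among approximately correct resamplers, and the obstruction does not affect moments of order below $m$. Let $d_W$ be the Wasserstein distance of order one.

**Theorem 3.** *Suppose that $\pi_\theta=\sum_iW_i(\theta)\delta_{X_i(\theta)}$ is supported on $M$, is weakly continuous on $\overline\Theta$, and is supported within $a/3$ of $\gamma(\theta)$ for $\theta\in\Theta_0$. Fix $\eta>0$ and $\Lambda$ as in Theorem 1. For all large $N$ there is a resampler with $q(t)\le e^{-N\Lambda(t)}$ for all $t>0$, with $\int_\Theta d_W\{\operatorname{law}\Phi(\theta,U),\pi_\theta\}\,d\theta\le\eta$, and with*

$$\mathcal E_p\le\begin{cases}C,&1\le p<m,\\ CN,&p=m,\\ C\exp\{(p/m-1)\Lambda(b+\eta)N\},&p>m.\end{cases}$$

*The constant may depend on $\eta$ and $p$. It depends on the particles only through the modulus of continuity of $\theta\mapsto\pi_\theta$.*

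## 5. Optimal Reparametrization on a Circle

### 5.1 The model

Identify $\mathbb R^2$ with $\mathbb C$, and let the state $X^{(1)}$ be uniform on the unit circle $M$. A sensor with unknown offset $\theta$ reports $Y^{(1)}=X^{(1)}-\theta+\text{noise}$. The noise has density $f(|\cdot|)$, where $\sqrt f$ is Lipschitz and nonincreasing, positive on $[0,2)$ and zero on $[2,\infty)$. An example is $f(s)\propto(4-s^2)_+^2$.

After shifting $\theta$ we may take $y^{(1)}=0$. The particles $X_j=e^{\mathrm i\alpha_j}$ are independent uniform draws, labeled so that $0<\alpha_1<\dots<\alpha_n<2\pi$. Their weights are

$$W_j(\theta)=f(|X_j-\theta|)/Z(\theta),\qquad Z(\theta)=\sum_jf(|X_j-\theta|).$$

Take $R=11/4$, $R_0=5/2$ and $\gamma(\theta)=\theta/|\theta|$. For $x\in M$,

$$|x-\theta|^2=(|\theta|-1)^2+|\theta|\,|x-\gamma(\theta)|^2 .$$

On the collar, a particle of positive weight therefore has $|X_j-\gamma(\theta)|^2<0.7$. So the particles wind along $\gamma$ with $a=0.9$.

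Here $\tau=b=1$ and $S(t)=2\pi(1-t)^2$ for $t<1$. To see this, note that some inner loop must wind around the origin, so it has length at least $2\pi(1-t)$. Circles of radius slightly above $1-t$ approach the resulting bound. The first constant in (4.6) is thus $\pi\int_0^1t(1-t)^2dt=\pi/12$. Theorem 2 gives the first two rows of Table 1.

### 5.2 Algorithm description

Let $\kappa_r$ be smooth, positive and radially symmetric, and write a draw from (1.1) as $\rho e^{\mathrm i\alpha}$. The distribution function $F$ of $\rho$ does not depend on the particles or weights. Given $\rho$, the angle has density

$$g_\theta(\alpha\mid\rho)=\sum_jW_j\,k_\rho(\alpha-\alpha_j),$$

where $k_\rho(\alpha)\propto\kappa_r(\rho e^{\mathrm i\alpha}-1)$ is a probability density on the circle. Its primitive

$$G_\theta(\alpha\mid\rho)=\sum_jW_j\int_0^{\alpha-\alpha_j}k_\rho(s)\,ds$$

defines a diffeomorphism from $\mathbb R/2\pi\mathbb Z$ to $\mathbb R/\mathbb Z$.

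Let $\beta\in[0,2\pi)$ be the argument of $-\theta$. Let $W_*=f(1+|\theta|)/Z$, the weight that a particle at angle $\beta$ would receive. Put $H(0)=0$ and

$$H(\theta)=\sum_j(W_j-W_*)\Big(\mathbf 1\{\alpha_j\le\beta\}-\frac\beta{2\pi}\Big).$$

This offset limits the flow of probability through the least likely part of the circle.

Finally, fix $\varepsilon\in(0,1/4)$ and $L>0$. Let $\sigma(s)=\arctan(Ls)$ for $s\le\varepsilon/2$ and $\sigma(s)=\pi/2$ for $s\ge\varepsilon$, with linear interpolation in between.

> **Algorithm 1:** Polar reparametrization of jittered resampling.
>
> **Input:** weighted particles, $\theta$, and a seed of two independent standard complex Gaussian variables $\xi_0,\xi_1$.
>
> 1. Set $\zeta=\cos\sigma(|\theta|)\,\xi_0+\sin\sigma(|\theta|)\,(\theta/|\theta|)\,\xi_1$, with $\zeta=\xi_0$ at $\theta=0$.
> 2. Solve $F(\rho)=1-\exp(-|\zeta|^2)$ for $\rho$.
> 3. Solve $G_\theta(\alpha\mid\rho)=H(\theta)+(\arg\zeta)/(2\pi)\pmod 1$ for $\alpha$.
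>
> **Return** $\Phi=\rho e^{\mathrm i\alpha}$, with $\Phi=0$ if $\zeta=0$.

For each $\theta$, the variable $\zeta$ is standard complex Gaussian. Hence $|\zeta|^2$ is standard exponential and independent of the uniform angle $\arg\zeta$, and the output has exactly the law (1.1).

The field $\zeta$ has one zero, at a random parameter value, and the required excursion takes place there. Near the origin, $\zeta$ is a normalized Gaussian analytic function of degree one (Hough et al., 2009). Its conformality is what gives the optimal constant.

### 5.3 Choice of the kernel and the reparametrization

**Theorem 4.** *In the model of Section 5.1, let $r=r_n\to0$ with $nr/\log n\to\infty$. The following hold uniformly on a set of particle configurations whose probability tends to one.*

*(i) For the Gaussian kernel, the infimum of $\mathcal E_2$ over all reparametrizations of (1.1) is*

$$(1+o(1))\,\frac{\pi}{12r^2}.$$

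*Algorithm 1 attains this asymptotically for suitable $\varepsilon=\varepsilon_n$ and $L=L_n$.*

*(ii) For the Gaussian kernel, each of the sets $\{|\theta|<1/2\}$ and $\{1/4<|\theta|<R\}$ carries a reparametrization with $\mathbb E|\nabla_\theta\Phi|^2\le C$ almost everywhere.*

*(iii) For the Gaussian kernel, the conditional quantile reparametrization of RRJ has $\mathcal E_2\ge\exp\{(1-o(1))/(2r^2)\}$.*

*(iv) For the Student kernel $\kappa_r(x)\propto(r^2+|x|^2)^{-(\nu+2)/2}$ with fixed $\nu>2$, every reparametrization has $\mathcal E_2\ge(\pi\nu-o(1))\log(1/r)$. Algorithm 1 with fixed $\varepsilon$ and $L$ has $\mathcal E_2\le C\log(1/r)$.*

The two sets in (ii) cover $\Theta$. The divergence in (i) is therefore due to the requirement that a single function serve all parameter values. Both kernels move a particle by a mean squared distance of order $r^2$, but the Student kernel leaves far more probability for the excursion.

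### 5.4 The likelihood gradient

Add a second step $X^{(2)}\mid X^{(1)}\sim\mathcal N(X^{(1)},I)$, with an observation whose likelihood is $h(|x^{(2)}|)$. Assume that $h$ is continuously differentiable and nonconstant, and that $h$, $1/h$ and $h'$ are bounded. With independent seeds $U_j$ and independent standard normal vectors $V_j$, the filter returns

$$\hat\ell(\theta)=\log\frac{Z(\theta)}n+\log\Big\{\frac1n\sum_{j=1}^nh(|\Phi(\theta,U_j)+V_j|)\Big\}.$$

**Corollary 1.** *Under the conditions of Theorem 4, let $\mathcal V=\int_\Theta\mathbb V\{\nabla\hat\ell(\theta)\mid X_{1:n}\}\,d\theta$. With probability tending to one:*

*(i) every reparametrization of Gaussian jitter has $\mathcal V\ge c/(nr^2)$, and Algorithm 1 attains this order;*

*(ii) Algorithm 1 with Student jitter has $\mathcal V\le C\log(1/r)/n$.*

At $r\asymp n^{-1/2}$, the integrated variance stays bounded away from zero for the Gaussian kernel, however it is reparametrized. For the Student kernel it is $O(n^{-1}\log n)$.

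## 6. Discussion

When particles wind around a manifold, occasional off-manifold outputs are what keep the gradient moderate. Making them rarer, or forbidding them, raises the unavoidable cost. On the circle this favors heavy-tailed jitter over the Gaussian default.

The bounds concern one function of $\theta$, integrated over $\Theta$. They imply lower bounds on the worst case over $\theta$, but the large values may be concentrated in a small set of parameters. A method that chooses a chart after seeing the current $\theta$ can escape them, as Theorem 4(ii) shows. Its gradients then no longer come from a single fixed-seed objective. The example also has vanishing weights, so it lies outside the positivity assumption of Theorem 1 of Li et al. (2024).

We have proved the constant in (4.6) optimal, and have constructed exact optimal samplers, only for the circle. For general manifolds, Theorem 3 matches the orders with approximate resamplers. The exact constant in general, and a version of Algorithm 1 that does not need to know the manifold, remain open.

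## Supplementary Materials

### S1. Proof of Theorem 1

**Lemma 1.** *Let $\Omega\subset\mathbb R^m$ be open, $K\subset\Omega$ compact, $\psi$ locally Lipschitz on $\Omega$, and $\eta,V>0$. Suppose that $|\{\psi>t-\eta\}|\le V$, and that the radius $\rho$ of a ball of volume $2V$ is less than $\operatorname{dist}(K,\partial\Omega)$. Then $K\cap\{\psi\ge t\}$ is covered by finitely many open balls whose radii sum to at most*

$$C_m\,\eta^{-m}V^{1/m}\int_\Omega|\nabla\psi|^m .$$

*Proof.* Let $v=\min\{\eta,(\psi-t+\eta)_+\}$, and take $\theta\in K$ with $\psi(\theta)\ge t$. Put $B_j=B(\theta,2^{-j}\rho)$. The mean of $v$ over $B_0$ is at most $\eta/2$, while its mean over $B_j$ tends to $\eta$. By Poincaré's inequality, consecutive means differ by at most $C(\int_{B_j}|\nabla\psi|^m)^{1/m}$. Hence $\int_{B_j}|\nabla\psi|^m\ge c\eta^m2^{-j}$ for some $j$.

Thus every such $\theta$ is the center of a ball $B\subset\Omega$ of radius at most $C\rho\eta^{-m}\int_B|\nabla\psi|^m$. Take a finite subcover, and then a disjoint subfamily whose triples still cover. Summing the radii proves the claim. ∎

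*Proof of (4.4).* Fix $0<t_1<\dots<t_k<b$ with $a+t_1<\tau$. Take $\eta\in(0,t_1)$ so small that the numbers $\Lambda_j=\Lambda(t_j-\eta)-\eta$ are positive, and set $\Lambda_0=0$.

*Step 1: reduction to one smooth map.* Write $u=\Phi(\cdot,U)$. By (4.3) and Markov's inequality, with probability tending to one,

$$|\{\theta:\operatorname{dist}(u(\theta),A_\theta)>t_j-\eta\}|<e^{-N\Lambda_j},\qquad j=1,\dots,k.\tag{S.1}$$

We show that, for large $N$, every such $u$ satisfies

$$\int_\Theta|\nabla u|^m\ge\frac Nm\sum_{j=1}^kS(t_j)(\Lambda_j-\Lambda_{j-1})-4S(t_1)\log N.\tag{S.2}$$

We may assume $\int|\nabla u|^m<N^2$. Smooth maps $\overline\Theta\to\mathbb R^d$ are dense in $W^{1,m}$, and convergence in that space implies convergence in measure. It therefore suffices to treat smooth $u$ with energy below $N^2$ that satisfy (S.1) with $t_j-\eta/2$ in place of $t_j-\eta$.

*Step 2: covering the excursions.* Fix $R_0<R_1<R_2<R$. Put $\rho_0=1/N$ and $\rho_j=N^3e^{-N\Lambda_j/m}$ for $j\ge1$. For large $N$ we have $\rho_0\ge\rho_1\ge\dots\ge\rho_k$.

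Apply Lemma 1 to $\psi=\operatorname{dist}(u,M)\le\operatorname{dist}(u,A_\theta)$. It gives a finite family $\mathcal B_j$ of balls whose interiors cover

$$\{|\theta|\le R_2,\ \operatorname{dist}(u,M)\ge t_j\}$$

and whose radii sum to at most $\rho_j$. By enlarging the family, make the sum equal to $\rho_j$.

On the collar, apply the lemma to $\psi=|u-\gamma|-a\le\operatorname{dist}(u,A_\theta)$. It gives a family $\mathcal B'$ of total radius at most $\rho_1$ that covers

$$\{R_1\le|\theta|\le R_2,\ |u-\gamma|\ge a+t_1\}.$$

*Step 3: growing the balls.* Whenever two closed balls meet, replace them by one ball that contains both and whose radius is the sum of theirs. Between these finitely many mergers, dilate all balls about their centers, multiplying the radii by $e^s$ in time $s$. The total radius then grows by the factor $e^s$, and the spherical shells that are swept out have disjoint interiors.

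Run this process in phases $j=k,k-1,\dots,1$. At the start of phase $j$, add $\mathcal B_j$ and merge until the balls are disjoint. Then grow for time $\log(\rho_{j-1}/\rho_j)$. After phase $j$ the total radius is $(k-j+1)\rho_{j-1}$, so at the end it is $k/N$. For large $N$, some sphere $\Sigma$ centered at the origin, with radius in $[R_1,R_2]$, misses both the final balls and $\mathcal B'$.

*Step 4: the topological constraint.* On $\Sigma$ we have $\operatorname{dist}(u,M)<t_1$ and $|u-\gamma|<\tau$. The segment from $u$ to $\Pi u$ stays in $M_{t_1}$. The map $\Pi\{(1-\lambda)u+\lambda\gamma\}$, $0\le\lambda\le1$, joins $\Pi u$ to $\gamma$ in $M$. Hence $u|_\Sigma$ is homotopic to $\gamma$ in $M_{t_1}$.

At every time, each ball lies entirely inside or entirely outside $\Sigma$. During phase $j$, the map $u$ sends the region bounded by $\Sigma$, with the interiors of the balls removed, into $M_{t_j}$. By scaling and the definition of $S$,

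$$\sum_{B\text{ inside }\Sigma}\operatorname{radius}(B)\int_{\partial B}|\nabla u|^m\ge S(t_j).$$

The left side is the rate at which these balls sweep out energy. Integrating over time gives

$$\int_\Theta|\nabla u|^m\ge\sum_jS(t_j)\log(\rho_{j-1}/\rho_j),$$

which is (S.2).

Now take expectations and let $N\to\infty$, then $\eta\to0$. Finally let $t_1\to0$ and $t_k\to b$ while the mesh tends to zero. Since $S$ is bounded and monotone and $\Lambda$ is continuous, this gives (4.4). ∎

*Proof of (4.5).* Fix $a<t'<t<b$. We may assume $\mathcal E_p<\infty$. By Morrey's inequality, $u=\Phi(\cdot,U)$ has a version on $\overline\Theta$ that is Hölder continuous with exponent $1-m/p$ and constant $C\|\nabla u\|_p$.

On the closed collar, let $\psi(\theta)$ be the largest distance to $M$ along the segment from $u(\theta)$ to $\gamma(\theta)$. For $\theta\in\Theta_0$,

$$\psi(\theta)\le\max\{a,\operatorname{dist}(u(\theta),A_\theta)\},$$

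because the closed ball of this radius about a point of $A_\theta$ nearest to $u(\theta)$ contains both endpoints.

If $\operatorname{dist}(u,M)<t$ on $\overline\Theta$ and $\psi<t$ on $\partial\Theta$, then $\gamma$ is homotopic to a constant in $M_t$. This is impossible, so one of the two functions reaches $t$. Both have Hölder constant at most $C(1+\|\nabla u\|_p)$. Hence $\operatorname{dist}(u,A_\theta)>t'$ on a subset of $\Theta$ of volume at least $c(1+\|\nabla u\|_p^p)^{-m/(p-m)}$. By Jensen's inequality,

$$q(t')\ge c(1+\mathcal E_p)^{-m/(p-m)} .$$

Apply (4.3) and let $t'\to b$. ∎

### S2. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Assume $\mathcal E_m<\infty$, and let $u_\delta$ be a mollification of $u=\Phi(\cdot,U)$ at scale $\delta$. As in Schoen and Uhlenbeck (1983), Poincaré's inequality gives

$$\operatorname{dist}(u_\delta(\theta),M)\le t_0+C\Big(\int_{B(\theta,\delta)}|\nabla u|^m\Big)^{1/m}.$$

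For small $\delta$ this is less than $\tau$, uniformly on compact subsets of $\Theta$.

By Fubini's theorem, along a subsequence $u_\delta\to u$ in $W^{1,m}(\Sigma_s)$ for almost every sphere $\Sigma_s=\{|\theta|=s\}$ in the collar. The convergence is uniform there, because $m>\dim\Sigma_s$. If $|u-\gamma|<\tau$ throughout such a sphere, the same holds for $u_\delta$ with $\delta$ small. Then $\gamma$ is homotopic in $M_\tau$ to $u_\delta|_{\Sigma_s}$, and hence to a constant. Composing with $\Pi$ gives a contradiction.

So $|u-\gamma|\ge\tau$ somewhere on $\Sigma_s$. Put $e_s=\int_{\Sigma_s}|\nabla u|^m$. On $\Sigma_s$, the map $u-\gamma$ is Hölder continuous with exponent $1/m$ and constant $C(1+e_s)^{1/m}$. Hence $|u-\gamma|>(\tau+a)/2$ on a cap of area at least $c(1+e_s)^{-(m-1)}$. On this cap, $\operatorname{dist}(u,A_\theta)>(\tau-a)/2$. Integrating over $s$ and $U$ and using Jensen's inequality gives

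$$q\{(\tau-a)/2\}\ge c(1+\mathcal E_m)^{-(m-1)}.\qquad∎$$

*Proof of Theorem 3.* Fix a small $\delta>0$. Choose finitely many disjoint closed balls $B_j\subset\Theta$, with centers $\theta_j$ and radii at most $\delta$. Let them avoid the origin and the sphere $\{|\theta|=R_0\}$, and cover all of $\Theta$ but a set of volume at most $\delta$. The seed consists of draws $Z_j\sim\pi_{\theta_j}$. Divide $B_j$ at the relative radii $1-2\delta$ and $1-\delta$, and define $\Phi$ as follows.

- On the inner ball, set $\Phi=Z_j$.
- On the middle shell, let $\Phi$ move with the radius along a Lipschitz path in $M$ from $Z_j$ to $\gamma(\theta_j)$. Outside the collar, use a shortest geodesic. In the collar, use the projection by $\Pi$ of the segment, which stays within $2a/3$ of $\gamma(\theta_j)$.
- On the outer shell, set $\Phi=\gamma\circ T_j$. Here $T_j$ is the radially affine map of the shell onto $B_j$ that fixes the outer sphere and sends the inner sphere to $\theta_j$.

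Since $M_{b+\eta}$ is open and $\gamma$ is homotopic to a constant in it, $\gamma$ has a Lipschitz extension $v$ from the unit ball into $M_{b+\eta}$. Choose $\rho$ with $|B(0,\rho)|=e^{-N\Lambda(b+\eta)}$. For large $N$ this ball misses the collar and every $B_j$. Set $\Phi=v(\theta/\rho)$ on $B(0,\rho)$, and $\Phi=\gamma(\theta)$ on the rest of $\Theta$.

For small $\delta$ we have $\Phi\in A_\theta$ outside $B(0,\rho)$. Hence $q(t)\le e^{-N\Lambda(b+\eta)}$ for all $t$, and $q(t)=0$ for $t\ge b+\eta$. This gives the bound on $q$.

The output is bounded, and the inner balls cover all but volume $C\delta$. By uniform continuity of $\pi_\theta$, the integrated Wasserstein error is at most $\eta$ for small $\delta$. With $\delta$ now fixed, $|\nabla\Phi|\le C/\max(|\theta|,\rho)$. Integrating the $p$th power gives the three bounds. ∎

### S3. Proof of Theorem 4

The lower bound in (i) is (4.6). The lower bound in (iv) is (4.4) with $N=\log(1/r)$, $\Lambda\equiv\nu$ and $S(0+)=2\pi$. We prove the remaining statements. Write $g=g_\theta(\alpha\mid\rho)$, and take particle indices cyclically, with $\alpha_{n+1}=\alpha_1+2\pi$.

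*Step 1: regular configurations.* Choose $\delta_n\to0$ with $n\delta_n^3r/\log n\to\infty$. Split the circle into $\lceil2\pi/(\delta_nr)\rceil$ equal arcs. By Chernoff's bound, with probability tending to one, every arc contains between $1-\delta_n$ and $1+\delta_n$ times its expected number of particles.

The gaps $\Delta_j=\alpha_{j+1}-\alpha_j$ are normalized exponential variables, so $n\sum_j\Delta_j^2\to8\pi^2$ in probability. We work on the event that the arc counts are as stated and $n\sum_j\Delta_j^2\le100$.

On this event, for large $n$, we have $\max_j\Delta_j\le r$ and $cn\le Z(\theta)\le Cn$ on $\Theta$. Since $\sqrt f$ is Lipschitz,

$$|\nabla W_j|\le C\sqrt{W_j/n},\qquad|\nabla W_*|\le C\sqrt{W_*/n},\qquad W_*\le\min_jW_j.\tag{S.3}$$

*Step 2: a weighted inequality.* Define

$$\mu_j(\alpha)=\int_{\alpha_j}^{\alpha_{j+1}}k_\rho(\alpha-s)\,ds,\qquad J_j=\sum_{i\le j}\nabla W_i .$$

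Then $\sum_j\mu_j=1$ and $J_n=0$. Summation by parts gives $\nabla_\theta G_\theta=\sum_jJ_j\mu_j$. Put

$$D_1(\rho)=\sup_{|s|\le r}\int_0^{2\pi}\frac{k_\rho(\alpha+s)^2}{k_\rho(\alpha)}\,d\alpha,\qquad D_2(\rho)=\rho\int_0^{2\pi}|\partial_\rho k_\rho(\alpha)|\,d\alpha .$$

Note that $\rho|\partial_\rho G_\theta|\le D_2(\rho)$.

We claim that any vectors with $|v_j|^2\le n(W_j+W_{j+1})$ satisfy

$$\int_0^{2\pi}\frac{|\sum_jv_j\mu_j|^2}{g}\,d\alpha\le400\,D_1(\rho).\tag{S.4}$$

Let $j'$ be whichever of $j$ and $j+1$ has the larger weight. Then $\sum_j|v_j|^2k_\rho(\alpha-\alpha_{j'})\le4ng$. By the Cauchy–Schwarz inequality, the integrand in (S.4) is at most $4n\sum_j\mu_j^2/k_\rho(\alpha-\alpha_{j'})$. The $j$th ratio has integral at most $\Delta_j^2D_1(\rho)$, which proves the claim.

*Step 3: the two charts.* The function $H$ is locally Lipschitz away from the origin. Indeed, $W_j-W_*$ vanishes when $\beta=\alpha_j$, and the values at $\beta=0$ and $\beta=2\pi$ agree.

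For $|\theta|\le1/2$ we have $W_j-W_*\le C|\theta|/n$ and $nW_j\ge c$. Thus $H$ is Lipschitz there, and (S.3) and (S.4) give

$$|\nabla H-\nabla_\theta G_\theta|\le C,\qquad\mathbb E(g^{-2}\mid\rho)=\int_0^{2\pi}\frac{d\alpha}g\le CD_1(\rho),\qquad|\theta|\le\tfrac12.\tag{S.5}$$

Now let $|\theta|\ge\varepsilon$, and let $l$ be the number of angles $\alpha_j\le\beta$. Since

$$H+\frac\beta{2\pi}=\sum_{j\le l}(W_j-W_*)+nW_*\frac\beta{2\pi},$$

the gradient of the left side differs from $J_l$ by at most $Cn(|\nabla W_*|+W_*/\varepsilon)\le C_\varepsilon\sqrt{nW_*}$. Here $J_0=0$.

Up to sign, $J_j-J_l$ is the sum of $\nabla W_i$ over the particles on the shorter arc from $\beta$ to the midpoint of the $j$th gap. Weights are nondecreasing along this arc, so each of them is at most $W_j+W_{j+1}$. By (S.3),

$$\big|\nabla\{H+\beta/(2\pi)\}-J_j\big|^2\le C_\varepsilon\,n(W_j+W_{j+1}).$$

When $\zeta=(\theta/|\theta|)\xi_1$, the radius $\rho$ does not depend on $\theta$, and

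$$g\nabla\alpha=\sum_j\big[\nabla\{H+\beta/(2\pi)\}-J_j\big]\mu_j .$$

Hence (S.4) yields

$$\mathbb E|\nabla\Phi|^2\le C_\varepsilon\,\mathbb E\{\rho^2D_1(\rho)\},\qquad|\theta|\ge\varepsilon.\tag{S.6}$$

If we use $\zeta=\xi_0$ instead, (S.5) gives the same bound on $|\theta|<1/2$. Step 5 shows that $\mathbb E\{\rho^2D_1(\rho)\}\le C$ for the Gaussian kernel, so this proves (ii).

*Step 4: the central disc.* Write $\theta=se^{\mathrm i\varphi}$ with $s<\varepsilon$. The variable $\zeta^\perp=-\sin\sigma\,\xi_0+\cos\sigma\,e^{\mathrm i\varphi}\xi_1$ is standard complex Gaussian and independent of $\zeta$. Moreover,

$$\partial_s\zeta=\sigma'\zeta^\perp,\qquad\partial_\varphi\zeta=\mathrm i\sin\sigma\,(\sin\sigma\,\zeta+\cos\sigma\,\zeta^\perp).$$

With $w(\theta)=\sigma'^2+s^{-2}\sin^2\sigma\cos^2\sigma$, it follows that

$$\mathbb E\big(|\nabla\arg\zeta|^2\mid\zeta\big)=\frac{w}{2|\zeta|^2}+\frac{\sin^4\sigma}{s^2},\qquad\mathbb E\big(|\nabla|\zeta||^2\mid\zeta\big)=\frac w2.\tag{S.7}$$

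On $s\le\varepsilon/2$ we have $w=2L^2/(1+L^2s^2)^2$, whose integral over the plane is $2\pi$. The integral of $w$ over $\varepsilon/2<s<\varepsilon$ tends to zero as $L\to\infty$. For part (i), choose $L$ so that $\int w\,d\theta\le2\pi+\varepsilon$.

We have $|\nabla\Phi|^2=|\nabla\rho|^2+\rho^2|\nabla\alpha|^2$ and

$$g\nabla\alpha=\frac{\nabla\arg\zeta}{2\pi}+(\nabla H-\nabla_\theta G_\theta)-\partial_\rho G_\theta\,\nabla\rho .$$

Also $d\rho/d|\zeta|=2|\zeta|(1-F)/F'$. Combining these identities with (S.5)–(S.7) and Minkowski's inequality gives

$$\sqrt{\mathcal E_2}\le\Big(\frac{Q_1}2\int w\,d\theta\Big)^{1/2}+C_{\varepsilon,L}\big[\mathbb E\{\rho^2D_1(\rho)\}+Q_2\big]^{1/2},\tag{S.8}$$

where

$$Q_1=\mathbb E\frac{\rho^2}{(2\pi g)^2|\zeta|^2},\qquad Q_2=\int_0^\infty(1+D_1D_2^2)\frac{(1-F)^2}{F'}\log\frac1{1-F}\,d\rho .$$

For almost every seed, $\Phi$ is bounded, and locally Lipschitz away from the single zero of $\zeta$. A point is removable for such a map when its gradient is integrable. So $\Phi$ is a resampler whenever (S.8) is finite.

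We shall use $(1-F)\log\{1/(1-F)\}\le F$. Since $|\zeta|^2\ge F(\rho)$, we also have

$$\mathbb E\frac{\rho^2}{|\zeta|^2}\le\int_0^\infty\rho^2\frac{dF}{F}=\int_0^\infty2\rho\log\frac1{F(\rho)}\,d\rho.\tag{S.9}$$

*Step 5: the Gaussian kernel.* Here $k_\rho$ is the von Mises density with concentration $\lambda=\rho/r^2$. Let $I_0$ be the modified Bessel function. The integral defining $D_1$ equals $I_0(\lambda|2e^{\mathrm is}-1|)/I_0(\lambda)$. Since $(\log I_0)'\le1$ and $|2e^{\mathrm is}-1|\le1+s^2$, we get $D_1(\rho)\le e^\rho$. In particular $\mathbb E\{\rho^2D_1(\rho)\}\le C$. Also

$$D_2\le2\lambda\int_0^{2\pi}(1-\cos\alpha)k_\rho(\alpha)\,d\alpha\le C.$$

From $I_0(x)\asymp e^x/\sqrt{1+x}$ we obtain

$$F'(\rho)\asymp\frac{\rho}{r\sqrt{\rho+r^2}}\exp\Big\{-\frac{(\rho-1)^2}{2r^2}\Big\}.$$

It follows that $F\le CF'$ on $(0,1]$ and $1-F\le CF'$ on $[1,\infty)$. On the latter interval,

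$$(1-F)\log\frac1{1-F}\le\sqrt{1-F}\le\exp\Big\{-\frac{(\rho-1)^2}{4r^2}\Big\}.$$

Therefore $Q_2\le C$.

For $\rho\le1$, the disc $B(0,\rho)$ contains the disc of radius $r\rho$ centered at $(1-r)\rho$. Hence

$$F(\rho)\ge\frac{\rho^2}2\exp\Big\{-\frac{(1-\rho+2r)^2}{2r^2}\Big\}.$$

In particular $F(1)\ge c$, so $\log(1/F)\le C(1-F)$ for $\rho\ge1$. The right side of (S.9) is thus at most

$$r^{-2}\int_0^1\rho(1-\rho)^2d\rho+O(r^{-1})=\frac1{12r^2}+O(r^{-1}).$$

For $\rho\le2$, the function $k_\rho$ has total variation at most $C/r$. Comparing with a lower Riemann sum over the arcs of Step 1 gives

$$\frac1n\sum_jk_\rho(\alpha-\alpha_j)\ge\frac{1-C\delta_n}{2\pi}.$$

Since $nW_j\ge1-C\varepsilon$ on the central disc, we have $2\pi g\ge1-C\varepsilon-C\delta_n$ there. By (S.5), the event $\rho>2$ contributes $O(1)$ to $Q_1$. These bounds are uniform over $|\theta|<\varepsilon$, and $Q_1$ in (S.8) is understood as the supremum over this disc. For small $\varepsilon$ we conclude that

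$$\limsup_n r^2\mathcal E_2\le(1+C\varepsilon)\frac{2\pi+\varepsilon}{24}.$$

Letting $\varepsilon\to0$ sufficiently slowly with $n$ proves (i).

*Step 6: the Student kernel.* Put $\delta=r+|1-\rho|$. We have $|\nabla\log\kappa_r(x)|\le C/(r+|x|)$, and a shift of the angle by $s$ amounts to moving the center of the kernel by at most $|s|$. Hence $D_1\le C$ and $D_2\le C\rho/\delta$. Since $\nu>2$, also $\mathbb E\rho^2\le C$.

Integrating the kernel over the angle gives $F'\asymp\min(\rho,1)\,r^\nu\delta^{-\nu-1}$. Consequently

$$F\asymp\rho^2(r/\delta)^\nu\quad(\rho\le1),\qquad1-F\asymp(r/\delta)^\nu\quad(\rho\ge1).$$

By (S.5) and (S.9), $Q_1\le C\log(1/r)$. The integrand of $Q_2$ is at most $C/\delta$ for $\rho\le2$, and at most $C\delta(r/\delta)^\nu\log(\delta/r)$ for $\rho>2$. So $Q_2\le C\log(1/r)$, and (S.8) proves (iv).

*Step 7: the RRJ map.* In RRJ, the first coordinate $\Phi_1$ is the marginal quantile of (1.1) at a uniform level $U_1$. Fix $\eta\in(0,1/4)$. When $\theta$ lies on the vertical axis, the posterior is symmetric about that axis. It also gives the set $\{|x_1|<\eta/2\}$ a mass that is bounded below.

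The law (1.1) converges weakly to the posterior, uniformly in $\theta$. So there are $c_0,\delta_0>0$ such that, for large $n$,

$$|U_1-1/2|<c_0\quad\text{implies}\quad|\Phi_1|\le\eta\ \text{ whenever }|\theta_1|<\delta_0 .$$

Decrease $\delta_0$ so that the points $(\theta_1,\pm2.6)$ lie in the collar, and all particles of positive weight at these points have $\pm x_2>0.6$. At these points, $\pm\Phi_2>1/2$ with probability tending to one.

Thus, for each $|\theta_1|<\delta_0$, with probability at least $c_0$, the coordinate $\Phi_2$ crosses $[-\eta,\eta]$ along the vertical segment while $|\Phi_1|\le\eta$. By the Cauchy–Schwarz inequality,

$$4c_0\delta_0\eta\le\int_\Theta\mathbb E\big[|\nabla\Phi|\,\mathbf 1\{|\Phi|\le2\eta\}\big]d\theta\le\{\mathcal E_2\,q(1-3\eta)\}^{1/2}.$$

Using (3.2) and letting $\eta\to0$ proves (iii). ∎

### S4. Proof of Corollary 1

Condition on $X_{1:n}$ throughout, so that the first term of $\hat\ell$ is deterministic. Write $\Phi_j=\Phi(\theta,U_j)$ and $\Phi_j+V_j=s_j\omega_j$, where $s_j>0$ and $|\omega_j|=1$. The gradient of the second term is $T_1/T_0$, where

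$$T_1=\frac1n\sum_jh'(s_j)(\nabla\Phi_j)^\top\omega_j,\qquad T_0=\frac1n\sum_jh(s_j)\in[c,C].$$

Both are averages of independent terms, so

$$\mathbb V(T_1/T_0)\le C\,\mathbb V(T_1)+C|\mathbb ET_1|^2\,\mathbb V(T_0)\le\frac Cn\,\mathbb E|\nabla\Phi|^2 .$$

The upper bounds now follow from Theorem 4.

For the lower bound, condition further on all the $U_j$ and $s_j$. Then $T_0$ is fixed, and the $\omega_j$ are independent von Mises directions with concentrations $s_j|\Phi_j|$. Choose a bounded interval on which $|h'|\ge c$. Given a seed with $|\Phi_j|\le3$, the radius $s_j$ falls in this interval with probability at least $c$. When it does, the conditional covariance of $\omega_j$ is at least $cI$. Therefore

$$\mathcal V\ge\frac cn\int_\Theta\mathbb E\big[|\nabla\Phi|^2\,\mathbf 1\{|\Phi|\le3\}\big]d\theta\ge\frac cn\,\mathcal E_2\{\chi(|\Phi|)\Phi\},$$

where $\chi$ is a Lipschitz cutoff equal to one on $[0,2]$ and zero on $[3,\infty)$.

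The cutoff changes the output only when $\operatorname{dist}(\Phi,M)>1$, so it does not increase $q(t)$ for $t<1$. Theorem 1 therefore applies to $\chi(|\Phi|)\Phi$ and gives $\mathcal V\ge c/(nr^2)$. ∎
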